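# Classification for Dynamical Systems: Number of Features and Length of the Observation Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many features, chosen before the systems are known, are needed to make the noise-free trajectories of two single-output linear systems of order $n$ linearly separable. Battistelli and Tesi use all $N^2$ products of $N\ge 2n$ output samples. We show that $2n$ correlations suffice when $N\ge 3n-1$, and that no feature map can use fewer. For quadratic features the threshold $3n-1$ is exact, and shorter windows have a price. With $\tau=\lceil n/(N-2n+1)\rceil$, separating almost every pair of systems takes $\Theta(n\log 2\tau)$ quadratic features. Keeping the best dependence of the margin on the angle between the systems takes $\Theta(n\tau)$.

## I. Introduction

Suppose that a trajectory comes from one of two unknown dynamical systems, and that a linear classifier is to be trained to say which. Before training, one must fix the *features*, that is, the functions of the trajectory on which the classifier acts. We are interested in how many features are needed.

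Battistelli and Tesi [1] showed that the feature vector $Y\otimes Y$, where $Y$ collects $N$ output samples, works for any two linear systems that can be distinguished at all. (A journal version is [2]; our comparisons are with [1].) For single-output systems of order $n$, this requires $N\ge2n$ and gives at least of order $n^2$ features. They bound the margin of the resulting Support Vector Machine (SVM) from below by $\beta/(2\sqrt n)$, where $\beta$ is the squared sine of the smallest principal angle between the two trajectory spaces. This gives a risk bound of order $n\beta^{-2}\log^2L/L$ from $L$ examples. They leave open whether a different kernel can do better.

In systems theory, it is classical that correlations obey the same recurrence as the signal. This fact underlies the Yule–Walker methods [3], and correlations have been used to cluster linear systems [4]. Other work classifies a trajectory by its distance from a learned subspace [5].

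In machine learning, the least dimension in which a whole family of problems becomes linearly separable is a standard measure of complexity [6]. The closest result to ours is due to Xu, Yaras, Wang and Qu [7]. They show that $O(n^3\beta^{-1}\log(n/\delta))$ random quadratic features separate a given pair of arbitrary $n$-dimensional subspaces with probability $1-\delta$. We know of no earlier lower bound that relates the number of features to the observation window.

In this paper, we consider noise-free single-output systems and set $\tau=\lceil n/(N-2n+1)\rceil$. We prove that the least number of quadratic features is as follows.

| Requirement | Any $N\ge2n$ | $N=2n$ | $N\ge3n-1$ |
|---|---|---|---|
| Separate almost every pair | $\Theta(n\log2\tau)$ | $\Theta(n\log n)$ | $2n$ |
| Separate every distinguishable pair | $\Omega(n\log 2\tau)$, $O(n\min\{\tau,\sqrt n\})$ | $\Omega(n\log n)$, $O(n^{3/2})$ | $2n$ |
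| Separate with margin of order $\sqrt\beta$ | $\Theta(n\tau)$ | $\Theta(n^2)$ | $2n$ |

The order $\sqrt\beta$ is the best that quadratic features allow. The constant multiplying it may depend on $n$, $N$ and a bound on the poles. The first and last rows are tight, while a gap remains in the middle row.

In every row, $2n$ features suffice if and only if $N\ge3n-1$, and $O(n)$ features suffice if and only if $N-2n=\Omega(n)$. No feature map, quadratic or not, separates every distinguishable pair with fewer than $2n$ features. For $N\ge3n-1$, the SVM on our $2n$ features has expected risk at most $2n/(L+1)$ whatever $\beta$ is, while the kernel of [1] can have expected risk of order $n^2/L$.

Section II states the problem, and Section III gives the constructions and the risk bounds. Section IV develops a tool that Section V uses to prove the lower bounds. Section VI discusses extensions, and Section VII concludes.

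## II. Framework

Consider two observable systems
$$x_i(t+1)=A_ix_i(t),\qquad y_i(t)=C_ix_i(t),\qquad i=1,2,$$
with $x_i\in\mathbb R^n$ and $y_i\in\mathbb R$. Let $p$ and $q$ be their characteristic polynomials. We observe $Y=\operatorname{col}(y(0),\dots,y(N-1))$.

For a polynomial $g=\sum_jg_jx^j$ of degree $k\le N$, let $g(\sigma)Y\in\mathbb R^{N-k}$ have entries $\sum_jg_jy(t+j)$. The map $g(\sigma)$ is onto, and we denote its kernel by $\mathcal L_g$. The trajectories of the two systems form the subspaces $\mathcal L_p$ and $\mathcal L_q$. These depend continuously on $p$ and $q$, and each trajectory is determined by its first $n$ samples.

By Sylvester's resultant criterion, $\mathcal L_p\cap\mathcal L_q=\{0\}$ exactly when $N\ge2n$ and $p,q$ are coprime. This is the feasibility condition of [1]. We assume $N\ge2n$, call coprime pairs *admissible*, and write
$$s:=N-2n,\qquad \tau:=\lceil n/(s+1)\rceil .$$
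Note that $\tau=1$ exactly when $N\ge3n-1$.

**Definition 1 (Separation).** A linear space $\mathcal S$ of functions on $\mathbb R^N$ *separates* $(p,q)$ if some $w\in\mathcal S$ is positive on $\mathcal L_p\setminus\{0\}$ and negative on $\mathcal L_q\setminus\{0\}$. The *number of features* is $\dim\mathcal S$.

A basis of $\mathcal S$ is a feature map $\Phi$, and a bias term counts as a feature. Except in Theorem 1, $\mathcal S$ consists of quadratic forms $w(Y)=Y^\top WY$ with $W$ symmetric, normed by $\|w\|=\|W\|_F$.

The *margin* $\rho_{\mathcal S}(p,q)$ is the largest $\rho\ge0$ for which some $w\in\mathcal S$ with $\|w\|\le1$ satisfies $w(Y)\ge\rho\|Y\|^2$ on $\mathcal L_p$ and $w(Y)\le-\rho\|Y\|^2$ on $\mathcal L_q$. Unit vectors $Y,Z$ attaining the smallest principal angle satisfy $\|YY^\top-ZZ^\top\|_F=\sqrt{2\beta}$. Hence $\rho_{\mathcal S}\le\sqrt{\beta/2}$ for every $\mathcal S$.

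**Definition 2 (Feature numbers).** Given $n$ and $N$, we write $D_{\rm ae}$, $D_{\rm all}$ and $D_{\rm mar}$ for the least dimension of a space of quadratic forms that, respectively:

1. separates Lebesgue-almost every pair;
2. separates every admissible pair;
3. admits, for every $R$, a constant $c>0$ such that $\rho_{\mathcal S}\ge c\sqrt\beta$ for all admissible pairs with poles of modulus at most $R$.

Clearly $D_{\rm ae}\le D_{\rm all}\le D_{\rm mar}$.

We write $w(Y,Z)=Y^\top WZ$, also for complex vectors. With $v(x)=\operatorname{col}(1,x,\dots,x^{N-1})$, we set
$$w[x,z]:=w(v(x),v(z)),\qquad w'[x,z]:=w(v'(x),v(z)).$$

### A. Limitations of arbitrary features

The first bound requires no regularity of the features. It uses a standard Ramsey argument for alternating configurations [8].

**Theorem 1 (Arbitrary features).** A space of functions that separates every admissible pair has dimension at least $2n$.

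*Proof of Theorem 1.* Take distinct reals $\lambda_0,\lambda_1,\dots$ and let $\phi_i=\Phi(v(\lambda_i))$. These vectors are nonzero. Pass to an infinite subsequence whose span has the least possible dimension $d$.

By Ramsey's theorem, we can pass to a further infinite subsequence on which the determinants of all increasing $d$-tuples, computed in that span, have the same sign. By minimality this subsequence has the same span, so the sign is not zero. After renumbering, Cramer's rule gives
$$\sum_{i=0}^d(-1)^ic_i\phi_i=0,\qquad c_i>0 .$$
If $d<2n$, there is an admissible pair with the even-numbered points among the roots of $p$ and the odd-numbered points among those of $q$. The relation shows that this pair is not separated. ∎

## III. Correlation Features

*Example 1.* Let $p=(x-1)^2$, $q=(x+1)^2$ and $N=5$. Put $r(j)=y(0)y(j)+y(1)y(j+1)$. The polynomial $(3x-x^3)/2$ equals $1$ modulo $p$ and $-1$ modulo $q$. As a result, $(3r(1)-r(3))/2$ equals $y(0)^2+y(1)^2$ on $\mathcal L_p$, and its negative on $\mathcal L_q$.

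To generalize the example, associate with each *block* of times $\{k,\dots,k+b-1\}\subseteq\{0,\dots,n-1\}$ the features
$$r_{k,b}(j;Y):=\sum_{t=0}^{b-1}y(k+t)\,y(j+t),\qquad 0\le j<\min\{2n,\,N-b+1\}.\tag{1}$$
A block costs at most $2n$ features.

**Theorem 2 (Upper bounds).** The following hold.

(i) $D_{\rm mar}\le2n\tau$. For $N\ge3n-1$, this bound is achieved by
$$\Psi_j(Y)=\sum_{t=0}^{n-1}y(t)y(t+j),\qquad j=0,\dots,2n-1.\tag{2}$$

(ii) $D_{\rm ae}\le2n\,(1+\lceil\log_{3/2}\tau\rceil)$.

(iii) $D_{\rm all}\le22\,n\lceil\sqrt n\,\rceil$.

*Proof of Theorem 2.* (i) Partition $\{0,\dots,n-1\}$ into $\tau$ blocks of length at most $s+1$. For the block starting at $k$, let $h_k$ be the polynomial of degree less than $2n$ with $h_k\equiv x^k \pmod p$ and $h_k\equiv-x^k\pmod q$. Then
$$w(Y):=\sum_{\text{blocks}}\ \sum_{j<2n}h_{k,j}\,r_{k,b}(j;Y)=\pm\sum_{t<n}y(t)^2,$$
with the plus sign on $\mathcal L_p$ and the minus sign on $\mathcal L_q$.

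Let $C$ denote constants depending only on $n,N,R$. On both subspaces, $|w(Y)|\ge\|Y\|^2/C$. Any unit vector $Z\in\mathbb R^{2n}$ extends to some $Y\in\mathcal L_{pq}=\mathcal L_p\oplus\mathcal L_q$ with $\|Y\|\le C$. The two components $Y_1,Y_2$ of $Y$ have norm at most $\|Y\|/\sqrt\beta$, and $\sum_jh_{k,j}z(j)=y_1(k)-y_2(k)$. The coefficients of $h_k$ are therefore at most $C/\sqrt\beta$ in modulus. Hence $\|w\|\le C/\sqrt\beta$, which proves (i).

For the other two parts we use convex separation. If a quadratic feature map $\Phi$ does not separate $(p,q)$, then zero lies in the convex hull of the signed feature vectors of unit trajectories. Thus
$$\sum_a\Phi(Y_a)=\sum_a\Phi(Z_a)\tag{3}$$
for finitely many $Y_a\in\mathcal L_p$ and $Z_a\in\mathcal L_q$, not all zero.

(ii) Almost every pair has the following property:

> For $0\le e<n$, no nonzero common trajectory of length $2n-e$ begins with $e$ zeros.

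Indeed, for each $e$ these conditions form a square linear system, whose determinant is a polynomial in $(p,q)$. To see that this polynomial is nonzero, take $p=g\tilde p$ and $q=g\tilde q$, with $\deg g=e$ and $\tilde p,\tilde q$ coprime. If $r$ is a common trajectory of length $2n-e$, then $g(\sigma)r$ is a common trajectory of $\tilde p,\tilde q$ of length $2(n-e)$. So $g(\sigma)r=0$, and $e$ initial zeros force $r=0$.

Take a first block of length $\min\{n,s+1\}$. Give each later block, starting at $k$, the length $b=\min\{\lceil k/2\rceil,n-k\}$. This produces at most $1+\lceil\log_{3/2}\tau\rceil$ blocks.

Assume (3) for a pair with the above property. Suppose, by induction on the blocks, that all $Y_a,Z_a$ vanish before time $k$. The sequence
$$r(j)=\sum_ar_{k,b}(j;Y_a)=\sum_ar_{k,b}(j;Z_a)$$
is a combination of shifts of the $Y_a$, and also of shifts of the $Z_a$. It is thus a common trajectory of length $2n-e$, where $e=\max\{0,b-1-s\}$. If $e>0$, its first $k-b+1\ge b>e$ samples vanish. Hence $r=0$.

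In particular, $r(k)=\sum_a\sum_{t<b}y_a(k+t)^2=0$, and likewise for the $Z_a$. This completes the induction. All the trajectories in (3) are therefore zero, a contradiction.

(iii) Use only the first $2n$ samples. Let $b=\lceil\sqrt n\,\rceil$, and let $H(Y)=[y(j+t)]$ be the $(2n-b+1)\times b$ Hankel matrix. There is a matrix $B$ with $5b$ rows such that, for all $Y,Y'$,
$$\operatorname{rank}[H(Y)\ H(Y')]=2b\ \Longrightarrow\ \operatorname{rank}B[H(Y)\ H(Y')]\ge b.\tag{4}$$
Indeed, for fixed $(Y,Y')$, the matrices violating (4) form a semialgebraic set of codimension at least $(4b+1)(b+1)>4n$, while $(Y,Y')$ has $4n$ parameters.

Take as features the at most $10nb$ entries of $H(Y)H(Y)^\top B^\top$, together with $12nb$ generic linear functionals of $YY^\top$. The symmetric matrices of rank at most $6b$ form a cone of dimension at most $12nb$. By the same dimension count, as in [9], these functionals have no common zero on that cone other than $0$.

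Assume (3) for an admissible pair, and put $G=\sum_aH(Y_a)H(Y_a)^\top$. The columns of $GB^\top$ are common trajectories of length $2n-b+1$. They satisfy $2(n-b+1)$ independent equations from the Sylvester matrix, so $\operatorname{rank}BGB^\top\le b-1$.

The range of $BGB^\top$ contains that of $BH(Y)$ for every $Y\in\mathcal R:=\operatorname{span}\{Y_a\}$. By (4), $[H(Y)\ H(Y')]$ has dependent columns for all $Y,Y'\in\mathcal R$. Fix $Y\in\mathcal R$ with $H(Y)$ injective, or $Y=0$ if there is none. Every $Y'\in\mathcal R$ then solves $H(Y')g'=H(Y)g$ for some $g,g'\in\mathbb R^b$ with $\|g'\|=1$. For given $(g,g')$, the solutions form an affine space of dimension $b-1$. Therefore $\dim\mathcal R\le3b-2$.

The same bound holds for the $Z_a$. Thus $\sum Y_aY_a^\top-\sum Z_aZ_a^\top$ has rank at most $6b$, and the second group of features forces it to vanish. All $Y_a,Z_a$ then lie in $\mathcal L_p\cap\mathcal L_q=\{0\}$, a contradiction. ∎

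### A. Expected risk

As in [1], consider the SVM that minimizes $\|u\|^2$ subject to $\ell_ku^\top\Phi(Y_k)\ge1$. Here $(Y_k,\ell_k)$ are $L$ i.i.d. unit-norm trajectories with labels $\pm1$. The risk is the probability that $\ell u^\top\Phi(Y)\le0$ on a new example.

**Theorem 3 (Risk).**

(i) If $N\ge3n-1$, the SVM on the features (2) has expected risk at most $2n/(L+1)$, for every admissible pair and every distribution.

(ii) If $n\ge2$, $N\ge2n$ and $L\ge3n^2$, there are a stable admissible pair and a distribution for which the SVM on $Y\otimes Y$ has expected risk at least $n(n-1)/(10L)$.

*Proof of Theorem 3.* (i) The program is feasible by Theorem 2, and we apply the classical leave-one-out argument [10]. By Carathéodory's theorem, the solution for $L+1$ examples is a nonnegative combination of at most $2n$ active signed feature vectors. Removing any other example preserves the optimality conditions, so that example is still classified correctly. Exchangeability gives the bound.

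(ii) Fix a stable $p$ and an orthonormal basis $u_1,\dots,u_n$ of $\mathcal L_p$. Give each positive example $u_{ij}=(u_i+u_j)/\sqrt2$, $i<j$, probability $1/(2L)$. Take $q$ stable, coprime to $p$ and close to $p$. Divide the remaining probability equally among unit vectors $u_i'\in\mathcal L_q$ close to the $u_i$.

In the limit $u_i'=u_i$, the feature vectors of all these examples are linearly independent. For each of the finitely many possible training sets, the solution therefore exists and is continuous in the $u_i'$ near that limit.

Suppose that $u_i'$ and $u_j'$ are sampled and $u_{ij}$ is not. The limiting solution $w$ lies in the span of the training features, so $w(u_i,u_j)=0$. It also satisfies $w(u_i),w(u_j)\le-1$. Hence $w(u_{ij})\le-1$, and $u_{ij}$ is misclassified when $q$ is close enough to $p$. This event has probability at least $\frac12-2e^{-L/(2n)}\ge\frac25$. Summing over $i<j$ gives the claim. ∎

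## IV. Generic Poles

Fix a space $\mathcal S$ of quadratic forms, and let $\mathbb K$ be the countable field generated by the entries of a basis. Call a set of complex numbers *generic* if it is algebraically independent over $\mathbb K$.

The dimensions used below are determined by ranks of matrices whose entries are rational functions, over $\mathbb K$, of generic points. They do not change when those points are permuted or replaced by other generic points. We call this property *symmetry*. It is an elementary analogue of the uniform position principle for curves [11], and we use it through two facts.

**(F1)** Let $F_\Lambda$ be subspaces indexed by the finite subsets of an infinite set. Suppose that they shrink as $\Lambda$ grows and that $\dim F_\Lambda$ depends only on $|\Lambda|$. If the dimensions for sizes $j$ and $j+1$ agree, then $F_\Lambda$ is the same for all $\Lambda$ of size $j$. To see this, exchange one point at a time.

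**(F2)** Let $E\subseteq\mathbb C^k$ be a subspace whose projection on a set of coordinates has a dimension depending only on the size of that set. Then every projection on $j$ coordinates has dimension $\min\{j,\dim E\}$, because some such projection does. In particular, a proper $E$ contains no coordinate vector. If it also has a real basis, it is annihilated by a real vector with no zero entry.

For a finite set $\Lambda$, let $\mathcal L_\Lambda$ be the complex span of the $v(\lambda)$, $\lambda\in\Lambda$. Let $\mathcal S_\Lambda$ consist of the forms in the complexification of $\mathcal S$ that vanish on $\mathcal L_\Lambda$. Define
$$E_\Lambda(x):=\{(w[x,\lambda])_{\lambda\in\Lambda}:w\in\mathcal S_\Lambda\},\qquad \mu_k:=\dim E_\Lambda(x),$$
where $|\Lambda|=k$, $x\notin\Lambda$ and $\Lambda\cup\{x\}$ is generic.

**Lemma 1.** For every $k\ge1$, $\dim\mathcal S\ge(k+1)\mu_k/2$.

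*Proof of Lemma 1.* Let $d_j=\dim\mathcal S_\Gamma$ for generic $\Gamma$ of size $j$. Take $\Gamma\subseteq\Lambda$ with $|\Gamma|=j$ and $|\Lambda|=k$. The kernel of the map $\mathcal S_\Gamma\to E_\Gamma(x)$ contains $\mathcal S_{\Gamma\cup\{x\}}$, so $d_j-d_{j+1}\ge\mu_j$. Moreover, $E_\Gamma(x)$ contains the projection of $E_\Lambda(x)$. By (F2), $\mu_j\ge\min\{j,\mu_k\}\ge j\mu_k/k$. Now sum over $j=1,\dots,k$. ∎

Call $\mathcal S$ *weakly separating for order $n$* if, for all monic $p,q$ of degree $n$, coprime or not, some nonzero $w\in\mathcal S$ is nonnegative on $\mathcal L_p$ and nonpositive on $\mathcal L_q$. This property passes to lower orders. A space that separates almost every pair has it, by compactness of the unit sphere.

## V. Lower Bounds for Short Windows

### A. The price of the margin

**Theorem 4 (Margin).** If $\dim\mathcal S<(n+1)\tau/2$, there is a family of stable admissible pairs along which $\beta\to0$ and $\rho_{\mathcal S}=O(\beta)$. Consequently,
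$$(n+1)\tau/2\le D_{\rm mar}\le2n\tau .$$

*Proof of Theorem 4.* Lemma 1 gives $\mu_n\le\tau-1$, so $(s+1)\mu_n<n$. Take generic points $\lambda_1,\dots,\lambda_n,x_0,\dots,x_s$ in $(0,1)$, and let $\Lambda=\{\lambda_i\}$. The space $\sum_aE_\Lambda(x_a)$ is a proper subspace of $\mathbb C^n$. By (F2), it is annihilated by a real vector $\eta$ with no zero entry. Set $Y=\sum_i\eta_iv(\lambda_i)$.

The $N+1$ vectors $v(\lambda_i),v'(\lambda_i),v(x_a)$ are dependent. Deleting any one $v'(\lambda_i)$ leaves a nonsingular confluent Vandermonde matrix. Hence there are reals $c_i\ne0$ such that
$$\dot Y:=\sum_ic_iv'(\lambda_i)\in\mathcal L_\Lambda+\operatorname{span}\{v(x_a)\}.$$
It follows that $w(Y,\dot Y)=0$ for all $w\in\mathcal S_\Lambda$. Thus, on $\mathcal S$, the quantity $w(Y,\dot Y)$ is a fixed linear function of the restriction of $w$ to $\mathcal L_\Lambda$.

Let $p$ have roots $\lambda_i$, and let $q_\varepsilon$ have roots $\lambda_i+\varepsilon c_i/\eta_i$. The $2n$ vectors $v(\lambda_i),v'(\lambda_i)$ are independent, so $\beta$ is of exact order $\varepsilon^2$.

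Let $w$ attain the margin. Every unit vector of $\mathcal L_p$ is within $O(\varepsilon)$ of $\mathcal L_{q_\varepsilon}$, and $w$ has opposite signs on these two subspaces. Its restriction to $\mathcal L_p$ is therefore $O(\varepsilon)$, and so $w(Y,\dot Y)=O(\varepsilon)$. Finally,
$$Y_\varepsilon:=\sum_i\eta_iv(\lambda_i+\varepsilon c_i/\eta_i)=Y+\varepsilon\dot Y+O(\varepsilon^2)$$
lies in $\mathcal L_{q_\varepsilon}$. Hence $\rho_{\mathcal S}\|Y\|^2\le w(Y)-w(Y_\varepsilon)=O(\varepsilon^2)$. ∎

### B. The exact threshold

**Theorem 5 (Threshold).** We have $D_{\rm ae}\ge2n$. Each of $D_{\rm ae}$, $D_{\rm all}$ and $D_{\rm mar}$ equals $2n$ if and only if $N\ge3n-1$.

*Proof of Theorem 5.* Let $\mathcal S$ separate almost every pair. The polynomials $h_w(x)=w[x,x]$, $w\in\mathcal S$, form a space of some dimension $d\ge1$. Choose a small interval $I$ around a point where their Wronskian is nonzero. A nonzero real $h_w$ has at most $d-1$ zeros in $I$, counted with multiplicity. A separated pair with interlacing roots in $I$ yields $2n-1$ zeros. So $\dim\mathcal S\ge d\ge2n$.

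By Theorem 2, it remains to exclude $\dim\mathcal S=2n$ when $N\le3n-2$. In that case $n\ge2$, the map $w\mapsto h_w$ is injective, and Hermite interpolation with $2n$ conditions in $I$ is uniquely solvable. The idea is to show that $\mathcal S$ must have the structure of a single block.

*Step 1: the form of $\mathcal S$.* Let $\Lambda=\{\lambda_1,\dots,\lambda_n\}\subset I$ be generic. We claim that $\{(h_w'(\lambda_i))_i:w\in\mathcal S_\Lambda\}$ is all of $\mathbb C^n$.

Otherwise, (F2) gives a real annihilator $\eta$ with no zero entry. Weakly separate the roots $\lambda_i$ from the roots $\lambda_i+\varepsilon\eta_i$ by unit forms, and let $\varepsilon\downarrow0$. A limit point $w$ is nonzero, lies in $\mathcal S_\Lambda$, and satisfies $\eta_ih_w'(\lambda_i)\le0$ for all $i$. These numbers sum to zero, so $h_w$ has $n$ double zeros in $I$. This is impossible.

Thus $\dim\mathcal S_\Lambda\ge n$, and $\mathcal S_\Lambda$ must equal the $n$-dimensional space $\{w:h_w|_\Lambda=0\}$. The functional $w\mapsto w[\lambda_1,\lambda_2]$ is therefore a combination of the evaluations $h_w(\lambda_i)$. Repeating the argument with new points $\lambda_3,\dots,\lambda_n$ shows that only $i=1,2$ occur.

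Divide all the $h_w$ by their common factor, and call the quotients $g_w$. Since $\lambda_1,\lambda_2$ are generic and $w$ is symmetric, we obtain the identity
$$w[x,z]=a(x,z)g_w(x)+a(z,x)g_w(z)\qquad(w\in\mathcal S)\tag{5}$$
for a single nonzero rational function $a$ over $\mathbb K$.

*Step 2: the degree of $a$.* For generic $z\in I$, let $Z(z)\subset\mathbb C$ be the set of common zeros of those $g_w$ that vanish at $z$. It consists of the points at which evaluation is a nonzero multiple of evaluation at $z$. These sets are disjoint for distinct $z\in I$, and they have the same size $e$ for all generic $z$.

If $g_w(z)=0$, then $a(\cdot,z)g_w=w[\cdot,z]$ is a polynomial of degree less than $N$. So the poles of $a(\cdot,z)$ lie in $Z(z)$. Choose $g_w\neq0$ vanishing at $z$ and at $2n-2$ other generic points of $I$. Then $w[\cdot,z]$ is nonzero and has at least $e(2n-2)$ zeros. Since $N-1\le3n-3$, we get $e=1$.

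Next choose $g_w$ with a simple zero at $z$. Since $w[z,z]=0$, the function $a(\cdot,z)$ has no pole at $z$ either, so it is a polynomial. The $g_w$ vanishing at $z$ form a space of dimension $2n-1$, so one of them has degree at least $2n-1$. Hence $\deg a(\cdot,z)\le s$. In other words, $a(x,z)=\sum_{t=0}^sx^ta_t(z)$ with rational $a_t$.

*Step 3: conclusion.* Let $p$ have distinct real roots $\lambda_i$ that avoid the poles of the $a_t$. Since $s+1<n$, some real $\eta\ne0$ satisfies $\sum_i\eta_ia_t(\lambda_i)=0$ for all $t$. By (5), every $w\in\mathcal S$ vanishes at the nonzero trajectory $\sum_i\eta_iv(\lambda_i)$. Separation thus fails on a nonempty open set of pairs. ∎

### C. The price of separation

Our main lower bound makes no requirement on the margin.

**Theorem 6 (Separation).** For all $N\ge2n$,
$$D_{\rm ae}\ \ge\ \frac n{84}\ln\Big(1+\frac n{2(s+1)}\Big).$$
Together with Theorems 2 and 5, this gives $D_{\rm ae}=\Theta(n\log2\tau)$, with absolute constants.

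The construction in Theorem 2(ii) forces the trajectories to zero one block at a time, as in facial reduction [12]. The next lemma shows that every feature space contains a part that behaves like a block.

**Lemma 2.** Let $n\ge2$, and let $\mathcal S$ be weakly separating for order $n$ on $\mathbb R^{2n+s}$. There is a nonzero subspace $\mathcal S'\subseteq\mathcal S$ whose forms all vanish on one subspace $\mathcal Y\subseteq\mathbb R^{2n+s}$ with
$$\operatorname{codim}\mathcal Y\le(42\dim\mathcal S'/n)^2(s+1).$$

*Proof of Lemma 2.* We treat even $n$, with $260$ in place of $42^2$. For odd $n$, applying this case to order $n-1$ costs a factor of at most $3\cdot(3/2)^2$, and $260\cdot27/4<42^2$.

*Step 1: tangent forms.* For $\boldsymbol\lambda\in\mathbb C^{n/2}$, put $\Lambda_i=\{\lambda_i,\bar\lambda_i\}$ and $\Lambda=\bigcup_i\Lambda_i$. Call a real form $w$ *tangent at $\boldsymbol\lambda$* if:

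- (T1) $w[\xi,\zeta]=0$ for $\xi,\zeta\in\Lambda$;
- (T2) $w'[\xi,\zeta]=0$ for $\xi\in\Lambda_i$ and $\zeta\in\Lambda_j$ with $i<j$;
- (T3) $|w'[\xi,\xi]|\le|w'[\xi,\bar\xi]|$ for $\xi\in\Lambda$.

We claim that $\mathcal S$ contains a nonzero tangent form at every $\boldsymbol\lambda$. The conditions are closed in $(w,\boldsymbol\lambda)$, so we may assume $|\Lambda|=n$.

Put $\varepsilon_\xi=\varepsilon^i$ for $\xi\in\Lambda_i$. Let the unit form $w_\varepsilon$ weakly separate the roots $\xi\in\Lambda$ from the roots $\xi+\varepsilon_\xi$. The Hermitian matrices
$$P_{\xi\zeta}=w_\varepsilon[\xi,\bar\zeta],\qquad K_{\xi\zeta}=P_{\xi\zeta}-w_\varepsilon[\xi+\varepsilon_\xi,\bar\zeta+\varepsilon_\zeta]$$
satisfy $0\preceq P\preceq K$, and
$$K_{\xi\zeta}=-\varepsilon_\xi w_\varepsilon'[\xi,\bar\zeta]-\varepsilon_\zeta w_\varepsilon'[\bar\zeta,\xi]+O(\varepsilon_\xi^2+\varepsilon_\zeta^2).$$
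Let $w$ be a limit point as $\varepsilon\downarrow0$. Since $K\to0$, (T1) holds. Now divide the inequality $|K_{\xi\zeta}|^2\le K_{\xi\xi}K_{\zeta\zeta}$ by $\varepsilon_\xi^2$ and pass to the limit. This gives (T2) when $\zeta$ lies in a later pair than $\xi$, and (T3) when $\zeta=\bar\xi$.

*Step 2: a minimal subspace.* Let $\mathcal S'\subseteq\mathcal S$ be a minimal subspace containing a nonzero tangent form at every $\boldsymbol\lambda$. Put $M=\dim\mathcal S'/n$. From now on, the notation of Section IV refers to $\mathcal S'$.

By (T1), $\mathcal S'_\Lambda\ne0$ for generic $\Lambda$ of size $n$. For $2\le j\le n$, the dimension of $\mathcal S'_\Lambda$ drops between sizes $j$ and $j+1$. Otherwise (F1) would give a nonzero $w$ with $w[\xi,\zeta]=0$ for all $\xi,\zeta$ in an infinite set. Thus $\dim\mathcal S'\ge n-1$ and $M\ge1/2$.

If $M^2(s+1)\ge n/128$, then $N\le260M^2(s+1)$, and $\mathcal Y=\{0\}$ suffices. Assume the contrary, and set
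$$k=\lceil n/4\rceil,\qquad d=s+\mu_n+1,\qquad \kappa=d\mu_k .$$
Lemma 1 gives $\mu_n\le2M$ and $\mu_k\le8M$. Therefore
$$\kappa\le32M^2(s+1)<k,\qquad \dim\mathcal S'\le2M^2n<n^2/64.\tag{6}$$

*Step 3: a fixed subspace of small codimension.* Choose points $x_1,\dots,x_d$ and a countable dense set $\Omega\subset\mathbb C\setminus\mathbb R$, closed under conjugation, so that all these points together are generic. This can be done by choosing real and imaginary parts algebraically independent.

For $\Gamma\subset\Omega$ of size $k$, define
$$U_\Gamma=\{Y\in\mathcal L_\Gamma:\ w(v(x_a),Y)=0\ \text{ for all }w\in\mathcal S'_\Gamma,\ a\le d\}.$$
Its codimension in $\mathcal L_\Gamma$ is at most $\kappa$. For $\Theta\subseteq\Omega$, let $G_\Theta$ be the sum of the $U_\Gamma$ with $\Gamma\subseteq\Theta$, and put $G=G_\Omega$.

By symmetry, $G_\Theta=G$ for every sufficiently large finite $\Theta$. Hence symmetry also applies to spaces defined using $G$.

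The vectors $v(\xi)$, $\xi\in\Omega$, span $\mathbb C^N$. Modulo $G$, any $k$ of them span at most $\kappa<k$ dimensions. It follows that $\operatorname{codim}G\le\kappa$.

*Step 4: the kernel of a tangent form.* Let $\boldsymbol\lambda\in\Omega^{n/2}$ with $|\Lambda|=n$, and let $w\in\mathcal S'$ be tangent at $\boldsymbol\lambda$. We show that
$$w(\mathbb C^N,G_\Lambda)=0.\tag{7}$$

Fix $\xi\in\Lambda_i$ and a basis $u_l$ of $\mathcal S'_\Lambda$. The matrix with entries $u_l[x,\zeta]/(x-\xi)$, $\zeta\in\Lambda$, is polynomial in $x$ and has generic rank $\mu_n$. Setting $x=\xi$ shows that the space
$$\{(u'[\xi,\zeta])_{\zeta\in\Lambda\setminus\{\xi\}}:u\in\mathcal S'_\Lambda\}$$
has dimension at most $\mu_n$.

By (T2), the vector of this space belonging to $w$ has at least $n-2i$ zero coordinates. If $n-2i\ge\mu_n$, it vanishes by (F2). In that case (T3) also gives $w'[\xi,\xi]=0$. Thus $w(v'(\xi),\mathcal L_\Lambda)=0$ for at least $n-\mu_n-1$ points $\xi\in\Lambda$.

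Now take $Y\in U_\Gamma$ with $\Gamma\subseteq\Lambda$. The polynomial $x\mapsto w(v(x),Y)$ vanishes on $\Lambda$, doubly at the points just found, and at $x_1,\dots,x_d$. It has at least $n+(n-\mu_n-1)+d=N$ zeros and degree less than $N$. This proves (7).

*Step 5: forms satisfying (7) vanish on $G$.* Let $\mathcal T$ be the space of restrictions to $G\times G$ of forms in the complexification of $\mathcal S'$. Let $\mathcal T_\Theta$ consist of those that vanish on $G_\Theta\times G$, and write $t_j=\dim\mathcal T_\Theta$ for $|\Theta|=j$. Suppose that $t_n>0$.

We must have $t_{n+1}<t_n$, since otherwise (F1) would make $\mathcal T_\Lambda$ vanish on $G\times G$. So there are $\omega\in\Omega\setminus\Lambda$, a form $u\in\mathcal T_\Lambda$, and a set $\Gamma\subseteq\Lambda\cup\{\omega\}$ of size $k$, such that $u(U_\Gamma,G)\ne0$.

For $k\le j\le n-k$, choose $\Delta\subseteq\Lambda$ of size $j$ with $\Gamma\subseteq\Delta\cup\{\omega\}$. Let $F$ be the space of restrictions of $\mathcal T_\Delta$ to $U_\Gamma\times G$. Since $\mathcal T_{\Delta\cup\{\omega\}}$ restricts to zero,
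$$\dim F\le t_j-t_{j+1}.$$

For finite $\Theta\subset\Omega\setminus(\Delta\cup\{\omega\})$, let $F_\Theta$ consist of the elements of $F$ that vanish on $U_\Gamma\times G_\Theta$. The form $u$ shows that $F_{\Lambda\setminus\Delta}\ne0$. Hence $F_\Theta\neq0$ whenever $|\Theta|\le n-j$.

For each $i\ge k$, the spaces $G_\Theta$ with $|\Theta|=i$ span $G$. By (F1), $\dim F_\Theta$ must therefore drop between sizes $i$ and $i+1$ for every $k\le i\le n-j$. Thus $\dim F\ge n-j-k+1$. Summing over $j$ and using $2k\le n/2+1$, we get
$$\dim\mathcal S'\ge\sum_{j=k}^{n-k}(n-j-k+1)\ge\frac{(n-2k+1)^2}2\ge\frac{n^2}8 .$$
This contradicts (6), so $t_n=0$.

*Step 6: conclusion.* Put $\mathcal Y=G\cap\mathbb R^N$. Its codimension is at most $2\kappa\le64M^2(s+1)$. By Steps 4 and 5, for a dense set of $\boldsymbol\lambda$, every form of $\mathcal S'$ that is tangent at $\boldsymbol\lambda$ vanishes on $\mathcal Y$. By closedness, the subspace $\{w\in\mathcal S':w|_{\mathcal Y}=0\}$ contains a nonzero tangent form at every $\boldsymbol\lambda$. By minimality, it equals $\mathcal S'$. ∎

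*Proof of Theorem 6.* The bound is trivial for $n\le3$. Let $n\ge4$, and let $\mathcal S$ separate almost every pair.

We first show that, for any subspace $\mathcal Y$ of codimension $k<n$, the restricted space $\mathcal S|_{\mathcal Y}$ is weakly separating for order $n-k$ and window $N-k$, in suitable coordinates.

Choose $k$ real points whose vectors $v(\cdot)$ span a complement of $\mathcal Y$, and let $g$ be the monic polynomial with these roots. Then $g(\sigma)$ identifies $\mathcal Y$ with $\mathbb R^{N-k}$. For $p$ of degree $n-k$, it identifies $\mathcal Y\cap\mathcal L_{gp}$ with $\mathcal L_p$.

Given $p,q$ of degree $n-k$, approximate $(gp,gq)$ by separated pairs $(p_\nu,q_\nu)$. Their classifiers have nonzero restrictions to $\mathcal Y$, because $\mathcal Y\cap\mathcal L_{p_\nu}\neq\{0\}$. Normalize these restrictions and take a limit point. Since $\mathcal Y+\mathcal L_{gp}=\mathbb R^N$, the subspaces $\mathcal Y\cap\mathcal L_{p_\nu}$ converge to $\mathcal Y\cap\mathcal L_{gp}$, and likewise for $q$. The limit point thus weakly separates $(p,q)$. Note that in the restricted problem $s$ becomes $s+k$.

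Start from $\mathcal Y_0=\mathbb R^N$. While $k_j=\operatorname{codim}\mathcal Y_j\le n/2$, apply Lemma 2 to $\mathcal S|_{\mathcal Y_j}$. It gives a space of forms of dimension $D_j\ge1$ that vanishes on some $\mathcal Y_{j+1}\subseteq\mathcal Y_j$, with
$$s+k_{j+1}+1\le\big(1+(84D_j/n)^2\big)(s+k_j+1).$$
Each step lowers the dimension of the restricted space by at least $D_j$. So $\sum_jD_j\le\dim\mathcal S$, and the process stops with some $k_J>n/2$. Using $\ln(1+a^2)\le a$ for $a\ge0$, we obtain
$$\ln\Big(1+\frac n{2(s+1)}\Big)\le\sum_j\frac{84D_j}n\le\frac{84\dim\mathcal S}n .\qquad∎$$

## VI. Discussion

### A. Other orders and multiple outputs

The features (2) require only an upper bound on the orders, since coprime polynomials of lower degree can be extended to an admissible pair.

For vector outputs, one can replace $y(t)y(t+j)$ by $y(t)^\top y(t+j)$. The classifier identity in Theorem 2(i) and the proof of Theorem 3(i) are unchanged, provided the two state matrices have no common eigenvalue. Under that condition, $2n$ features suffice for any number of outputs when $N\ge3n-1$.

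In the numerical example of [1], where $n=3$, a window of $N=10$ samples leads to $100$ features, of which $55$ are distinct. Six are enough. The two systems can be distinguished from $N=6$ onwards, but six quadratic features serve all admissible pairs of this order only from $N=8$ onwards.

### B. Open problems

For short windows, we have not determined the order of $D_{\rm all}$. At $N=2n$ it lies between $n\log n$ and $n^{3/2}$. In particular, separating every pair is asymptotically cheaper than preserving the margin.

Theorems 4–6 concern quadratic features. We do not know how far features of higher degree can reduce the cost of a short window. Nor do we analyze noise, under which redundant features may be useful.

## VII. Concluding Remarks

The shortest window that distinguishes two systems is not long enough to distinguish them with few quadratic features. At $N=2n$, separating almost every pair costs $\Theta(n\log n)$ features, and preserving the order of the margin costs $\Theta(n^2)$. With $n-1$ more samples, and with no fewer, both costs fall to $2n$.
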